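# A Short Analysis of the Large Margin Algorithm for Alignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give short, self-contained proofs of the loss bound and the generalization bound for the alignment algorithm of Keshet, Shalev-Shwartz, Singer, and Chazan. Earlier proofs of the loss bound treat the update as the solution of an optimization problem, and argue through duality or an optimality condition. Our proof uses only that the step size either equals its cap or lies between the current loss and the cap. The loss bound then follows from a single chain of inequalities. The generalization bound requires in addition only the arithmetic–geometric mean inequality, Markov's inequality, and a union bound. Both theorems are obtained at full strength, against an arbitrary competitor and with the norm term halved.**

***Index Terms*—Forced alignment, generalization bounds, large margin methods, online learning, passive-aggressive algorithms.**

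## I. Introduction

In this paper we simplify the analysis of a discriminative algorithm that learns to locate a given sequence of events in an audio signal. Keshet *et al.* [1] applied the algorithm to speech and to music and proved two theorems about it. The first compares its average loss with that of the support vector machine (SVM) solution. The second builds on the first and bounds the risk of the weight vector selected on a validation set. Their proofs invoke the primal-dual theorem of Shalev-Shwartz and Singer [2], a martingale bound of Cesa-Bianchi *et al.* [3], and Hoeffding's inequality [4].

The algorithm uses the passive-aggressive update of Crammer *et al.* [5]. The previous analyses known to us that yield the first theorem follow one of two approaches. The dual approach [2], [6] measures how much an update increases a dual objective. The proximal approach [7]–[10] starts from the optimality condition of the problem that the update solves. The shortest published argument we know is that of Asi and Duchi [9, Lemmas 3.3 and 3.4], which already gives the constants obtained below. The update is also studied as a capped Polyak step. However, the bound for Lipschitz losses in [11, Theor. 3] doubles the competitor's loss, so it does not give the theorem of [1].

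Our proof is based on the squared distance to a competitor, a classical measure of progress [5], [12], [13]. The observation we add is that optimality of the step is unnecessary. Progress is bounded below by a parabola in the step size, whose peak is at the learner's excess loss on the current example. Whenever the algorithm shortens its step, it moves toward this peak without passing it. A shortened step therefore inherits the guarantee of a full one.

For the second theorem we keep the division into training and validation used in [1], which goes back to Littlestone [14]. We reduce both stages to showing that a sum with positive drift is likely to be positive, which a short betting argument does.

Section II fixes the setting, and Section III presents the algorithm and the two theorems. Section IV compares our argument with its predecessors, and Section V concludes. The Appendix contains the complete proofs, which invoke none of the cited results.

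## II. The Alignment Problem

An example $(\bar{\mathbf x},\bar e,\bar y)$ consists of a signal, a sequence of events, and the true start times of the events. Each input $(\bar{\mathbf x},\bar e)$ has a finite set of possible timing sequences, which includes the true one. Predicting $\bar y'$ instead of $\bar y$ costs $\gamma(\bar y,\bar y')\ge0$, where $\gamma(\bar y,\bar y)=0$. Given a feature map $\boldsymbol\phi$ into $\mathbb R^n$, a vector $\mathbf w\in\mathbb R^n$ defines the alignment function

$$f_{\mathbf w}(\bar{\mathbf x},\bar e)=\arg\max_{\bar y}\ \mathbf w\cdot\boldsymbol\phi(\bar{\mathbf x},\bar e,\bar y).\tag{1}$$

Ties are broken by a fixed rule throughout. For a distribution $Q$ over examples, $\mathrm{risk}(f)$ denotes the expectation of $\gamma(\bar y,f(\bar{\mathbf x},\bar e))$ under $Q$.

Let $S=\{(\bar{\mathbf x}_i,\bar e_i,\bar y_i)\}_{i=1}^m$ be a training set, and write $\boldsymbol\phi_i(\bar y)=\boldsymbol\phi(\bar{\mathbf x}_i,\bar e_i,\bar y)$. The hinge loss on example $i$ is

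$$\ell_i(\mathbf w)=\max_{\bar y}\Big\{\gamma(\bar y_i,\bar y)-\mathbf w\cdot\big(\boldsymbol\phi_i(\bar y_i)-\boldsymbol\phi_i(\bar y)\big)\Big\}.\tag{2}$$

Substituting the prediction (1) for $\bar y$ shows that

$$\ell_i(\mathbf w)\ \ge\ \gamma\big(\bar y_i,f_{\mathbf w}(\bar{\mathbf x}_i,\bar e_i)\big)\ \ge\ 0.\tag{3}$$

In particular, taking a positive part in (2), as is done in [1], changes nothing. For a parameter $C>0$, the SVM solution $\mathbf w^\star$ minimizes $\frac12\|\mathbf w\|^2+C\sum_i\ell_i(\mathbf w)$.

## III. The Iterative Algorithm

The algorithm of [1, Fig. 2] starts from $\mathbf w_1=\mathbf 0$. On iteration $i=1,\dots,m$, it finds a sequence $\bar y_i'$ attaining the maximum in (2) for $\mathbf w=\mathbf w_i$. It then sets $\Delta\boldsymbol\phi_i=\boldsymbol\phi_i(\bar y_i)-\boldsymbol\phi_i(\bar y_i')$ and

$$\mathbf w_{i+1}=\mathbf w_i+\tau_i\,\Delta\boldsymbol\phi_i,\qquad \tau_i=\min\left\{\frac{\ell_i(\mathbf w_i)}{\|\Delta\boldsymbol\phi_i\|^2},\,C\right\}.\tag{4}$$

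If $\Delta\boldsymbol\phi_i=\mathbf 0$, the step size has no effect and we take $\tau_i=C$. The output is a vector among $\mathbf w_1,\dots,\mathbf w_{m+1}$ with the smallest average cost on a validation set $S_v$ of $m_v$ examples.

### A. Analysis

We begin with the loss bound, which requires no statistical assumption.

*Theorem 1:* Suppose that $\|\boldsymbol\phi_i(\bar y)\|\le1/2$ for all $i$ and $\bar y$. Then every $\mathbf u\in\mathbb R^n$ satisfies

$$\frac1m\sum_{i=1}^m\ell_i(\mathbf w_i)\ \le\ \frac1m\sum_{i=1}^m\ell_i(\mathbf u)+\frac{\|\mathbf u\|^2}{2Cm}+\frac C2.\tag{5}$$

For $C=1/\sqrt m$, the last two terms add up to $(\|\mathbf u\|^2+1)/(2\sqrt m)$.

The choice $\mathbf u=\mathbf w^\star$ gives [1, Theor. 1], with $\frac12\|\mathbf w^\star\|^2$ in place of $\|\mathbf w^\star\|^2$. The second theorem carries the bound over to unseen examples.

*Theorem 2:* In addition to the hypothesis of Theorem 1, suppose that $\gamma\le1$ and that the examples of $S$ and $S_v$ are drawn independently from $Q$. Let $\mathbf w$ be the output of the algorithm, and let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $\mathbf u\in\mathbb R^n$,

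$$\mathrm{risk}(f_{\mathbf w})\le\frac1m\sum_{i=1}^m\ell_i(\mathbf u)+\frac{\|\mathbf u\|^2}{2Cm}+\frac C2+\sqrt{\frac{2\ln(2/\delta)}m}+\sqrt{\frac{2\ln(2m/\delta)}{m_v}}.\tag{6}$$

In particular, for $C=1/\sqrt m$,

$$\mathrm{risk}(f_{\mathbf w})\le\frac1m\sum_{i=1}^m\ell_i(\mathbf w^\star)+\frac{\frac12\|\mathbf w^\star\|^2+\frac12+\sqrt{2\ln(2/\delta)}}{\sqrt m}+\frac{\sqrt{2\ln(2m/\delta)}}{\sqrt{m_v}}.\tag{7}$$

Inequality (7) is [1, Theor. 2], again with the norm term halved. The choice $C=1/\sqrt m$ is implicit in the original statement and is used in its proof. Both theorems are proved in the Appendix.

Inequality (5) can hold with equality. Let $C\le1$, and let $\mathbf v_1,\dots,\mathbf v_m$ be orthonormal. Give example $i$ two timing sequences: the true one, with feature vector $\mathbf v_i/2$, and another of cost 1, with feature vector $-\mathbf v_i/2$. Then $\ell_i(\mathbf w)=\max\{0,1-\mathbf w\cdot\mathbf v_i\}$, so $\ell_i(\mathbf w_i)=1$ and $\mathbf w^\star=C\sum_i\mathbf v_i$. At $\mathbf u=\mathbf w^\star$, the right side of (5) is $(1-C)+C/2+C/2=1$.

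## IV. Comparison With Earlier Proofs

### A. The Loss Bound

With its cited theorem written out, the proof in [1] forms a dual program, bounds the increase of the dual objective on each iteration, and applies weak duality. This controls a piecewise quadratic function of the losses, which must then be bounded below by a linear one. The more general dual analysis in [6] works with Fenchel conjugates of the losses and the regularizer.

To apply the proof of [9], one first verifies that (4) solves a proximal problem for a truncated linear model of the loss. The optimality condition of this nonsmooth problem, a three-point identity, and a subgradient inequality at $\mathbf w_{i+1}$ bound the model loss *after* the update. A second subgradient inequality, at $\mathbf w_i$, and Young's inequality convert this into a bound on the loss *before* the update. The proof in [10] has the same structure.

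Our proof expands one square, applies one linear lower bound on the loss, and compares three real numbers. It introduces no dual program, proximal problem, or auxiliary loss.

A closer rival can be assembled by rewriting the dual argument in the primal notation of [5, Lemma 1]. One expands the same square, bounds the competitor's term separately, and shows that $\tau_i$ maximizes $2\tau\ell_i(\mathbf w_i)-\tau^2\|\Delta\boldsymbol\phi_i\|^2$ over $[0,C]$. Our saving over this version is smaller: its last two steps are replaced by the ordering

$$\min\{\ell_i(\mathbf w_i),C\}\ \le\ \tau_i\ \le\ C.\tag{8}$$

Since nothing else about $\tau_i$ is used, both theorems hold for every rule that selects a step in the interval (8) from the examples seen so far. The upper endpoint is online gradient descent [13], so one calculation covers both algorithms.

### B. The Generalization Bound

The proof in [1] quotes two concentration results. Their usual proofs bound a moment generating function and then optimize a free parameter. We need only a tail bound at the threshold zero, where a fixed product of linear factors gives the required constant directly (Lemma 1 in the Appendix).

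The lemma itself is not new. It is a special case of the Hoeffding–Azuma inequality [4], [15]. Proving such bounds through a gambler's wealth is an established method [16], [17], and the mean inequality we use is familiar from coin betting [18]. Here it allows both stages of Theorem 2 to be proved from first principles in a few lines, with no loss in the constants.

## V. Conclusion

We proved both guarantees of the large margin alignment algorithm by elementary means. The loss bound depends on the step size only through the ordering (8), and the generalization bound follows by applying one inequality on positive drift twice. The optimization problems that motivated the algorithm are not needed for its analysis.

## Appendix

### Proof of Theorem 1

Fix $i$, and let $r_i=\ell_i(\mathbf w_i)-\ell_i(\mathbf u)$. The sequence $\bar y_i'$ attains the maximum in (2) for $\mathbf w_i$ and is one of the candidates for $\mathbf u$. Hence

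$$r_i\le(\mathbf u-\mathbf w_i)\cdot\Delta\boldsymbol\phi_i.$$

Since $\|\Delta\boldsymbol\phi_i\|\le1$ and $\ell_i(\mathbf u)\ge0$, the step in (4) satisfies either $\tau_i=C$ or $r_i\le\ell_i(\mathbf w_i)\le\tau_i<C$. In both cases $|\tau_i-r_i|\le|C-r_i|$. As $\tau_i\ge0$, it follows that

$$\begin{aligned}
\|\mathbf w_i-\mathbf u\|^2-\|\mathbf w_{i+1}-\mathbf u\|^2
&=2\tau_i(\mathbf u-\mathbf w_i)\cdot\Delta\boldsymbol\phi_i-\tau_i^2\|\Delta\boldsymbol\phi_i\|^2\\
&\ge 2\tau_ir_i-\tau_i^2\ =\ r_i^2-(\tau_i-r_i)^2\\
&\ge r_i^2-(C-r_i)^2\ =\ 2Cr_i-C^2.
\end{aligned}$$

Summing over $i$ and using $\mathbf w_1=\mathbf 0$ gives $\|\mathbf u\|^2\ge2C\sum_ir_i-mC^2$. Dividing by $2Cm$ yields (5). ∎

### Proof of Theorem 2

*Lemma 1:* Let $0<t<1$, and let $Z_1,\dots,Z_N$ be random variables. Suppose that each $D_j\in[-1,1]$ is a function of $Z_1,\dots,Z_j$ with $\mathbb E[D_j\mid Z_1,\dots,Z_{j-1}]\ge t$. Then

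$$\Pr\Big[\sum_{j=1}^N D_j\le0\Big]\le e^{-Nt^2/2}.$$

*Proof:* Let $M=\prod_j(1-tD_j)$. Each factor is positive and has conditional mean at most $1-t^2$, so $\mathbb E M\le(1-t^2)^N$. By the weighted arithmetic–geometric mean inequality,

$$1-tD_j=\frac{1+D_j}2(1-t)+\frac{1-D_j}2(1+t)\ \ge\ \sqrt{1-t^2}\,\Big(\frac{1-t}{1+t}\Big)^{D_j/2}.$$

Thus $\sum_jD_j\le0$ forces $M\ge(1-t^2)^{N/2}$. By Markov's inequality, this has probability at most $(1-t^2)^{N/2}\le e^{-Nt^2/2}$. ∎

To prove the theorem, set

$$s=\sqrt{2\ln(2/\delta)/m},\qquad t=\sqrt{2\ln(2m/\delta)/m_v}.$$

We may assume that $s,t<1$, since otherwise the right side of (6) is at least 1. Write $R_i=\mathrm{risk}(f_{\mathbf w_i})$ and $c_i=\gamma(\bar y_i,f_{\mathbf w_i}(\bar{\mathbf x}_i,\bar e_i))$. Let $b$ minimize $R_i$ over $1\le i\le m$.

*Training.* Put $D_i=c_i-(R_i-s)$ if $R_i\ge s$, and $D_i=s$ otherwise. Then $D_i\in[-1,1]$. The first $i-1$ examples determine $\mathbf w_i$, so given these examples, $c_i$ has mean $R_i$ and $D_i$ has mean $s$. By Lemma 1, $\sum_iD_i>0$ with probability at least $1-\delta/2$. On this event,

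$$R_b\le\frac1m\sum_{i=1}^mc_i+s.\tag{9}$$

Indeed, (9) is trivial if $R_b<s$. Otherwise $D_i=c_i-R_i+s\le c_i-R_b+s$ for all $i\le m$, and summing gives (9).

*Validation.* Condition on $S$. At most $m$ indices $k\in\{1,\dots,m+1\}$ satisfy $R_k>R_b+t$, because $b$ does not. For such a $k$, let $D_j$ be the cost of $f_{\mathbf w_k}$ minus the cost of $f_{\mathbf w_b}$ on the $j$th validation example. These variables are independent, lie in $[-1,1]$, and have mean greater than $t$. The algorithm can select $\mathbf w_k$ only if $\sum_jD_j\le0$, which by Lemma 1 has probability at most $\delta/(2m)$. By the union bound, with probability at least $1-\delta/2$,

$$\mathrm{risk}(f_{\mathbf w})\le R_b+t.\tag{10}$$

With probability at least $1-\delta$, both (9) and (10) hold. Since $c_i\le\ell_i(\mathbf w_i)$ by (3), we then have

$$\mathrm{risk}(f_{\mathbf w})\le\frac1m\sum_{i=1}^m\ell_i(\mathbf w_i)+s+t.$$

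This event does not involve $\mathbf u$, so Theorem 1 gives (6) for all $\mathbf u$ at once. Taking $\mathbf u=\mathbf w^\star$ and $C=1/\sqrt m$ gives (7). ∎
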